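# BACKWARD ERROR OF THE STATE IN PRECONDITIONED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Many formulas for the error in the preconditioned conjugate gradient method (PCG) are derived from global orthogonality and finite termination. Rounding destroys both properties. The general backward error theory restores them by enlarging the matrix, so the vectors of its exact process are not the computed ones.

This paper asks whether the vectors that PCG holds at a given step could have been produced in exact arithmetic from another initial guess. Let $\hat\kappa$ be the condition number of the preconditioned matrix and $\omega_k$ the sum of the normalized local errors up to step $k$. If $\hat\kappa\omega_k\le5\cdot10^{-7}$, then the computed iterate, residual and direction vector are exactly those of some step of exact PCG for a system *of the same order*. Its matrix and preconditioner differ from the given ones by a relative amount of at most $255(\hat\kappa\omega_k)^{1/2}$. The system, the initial guess and the step number depend on $k$. Nothing is assumed about eigenvalue gaps or global orthogonality. For $\hat\kappa\ge2$ the bound is attained, up to a constant factor, by perturbed recurrences, and the square root is also necessary in floating point arithmetic.

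*Key words:* preconditioned conjugate gradient method, backward error, local orthogonality, conserved quantities, error estimates, rounding errors.

*AMS subject classification:* 15A42, 65F10, 65G50.

## 1 Introduction

An iterative method with short recurrences discards its history. It keeps only a few vectors, which we call its *state*, and they determine both the present error and the rest of the computation. A finite precision run may be far from the exact run with the same input. To understand its present error, however, it would be enough to know that the state belongs to *some* exact run.

We consider a system

$$Ax=b \tag{1.1}$$

solved by PCG [8] with a preconditioner $M$, where $A$ and $M$ are real symmetric positive definite matrices of order $n$. Strakoš and Tichý [17, 18] stressed that an error estimate derived from global orthogonality or finite termination needs a separate justification in finite precision. They gave one for the $A$-norm estimate. Its main ingredient is that *local* orthogonality survives rounding [18, Theorem 4.3]. They also proposed an $M$-norm estimate, without a rounding error analysis. Local orthogonality is a single scalar relation satisfied by every exact state. We ask whether a computed state nearly satisfies all such relations. In other words, is it an exact state of a nearby problem?

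The closest earlier results concern the recurrence coefficients. Greenbaum [6] showed that they come from an exact process for a larger matrix with eigenvalues clustered around the original ones. For $k$ Lanczos steps, Paige [13] gave a model of order $n+k$. Chen [2] recently gave a model of order $n(k+1)$ whose distance from a direct sum of copies of the matrix is linear in the machine precision $\varepsilon$. Knyazev [9] minimized the perturbation within that construction and recovered the computed vectors as images under a non-isometric map. Chen and Trogdon [3] keep the order $n$, but need a sufficiently regular spectral distribution. Some such price is unavoidable for a whole run, since an exact process of order $n$ stops within $n$ steps.

We show that a single state can be reproduced with neither enlargement nor spectral regularity, provided the accumulated local errors are small compared with $1/\hat\kappa$. The computed vectors themselves are reproduced, and $k$ may exceed $n$. For fixed $A$ and $M$, the backward error is at most of order $(k\varepsilon)^{1/2}$, and the exponent cannot be improved. Unlike the models above, ours does not reproduce the earlier coefficients.

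Section 2 defines exact states and the backward error. Section 3 introduces a family of invariants that contains local orthogonality. Section 4 proves the backward error bound and applies the analysis to error estimates. Section 5 gives examples showing sharpness, and Section 6 concludes.

## 2 Fundamentals of PCG states

Starting from $r_0=b-Ax_0$ and $p_0=M^{-1}r_0$, exact PCG computes

$$x_{j+1}=x_j+\gamma_jp_j,\qquad r_{j+1}=r_j-\gamma_jAp_j,\qquad p_{j+1}=M^{-1}r_{j+1}+\delta_{j+1}p_j, \tag{2.1}$$

where

$$\rho_j=(r_j,M^{-1}r_j),\qquad \gamma_j=\frac{\rho_j}{(p_j,Ap_j)},\qquad \delta_{j+1}=\frac{\rho_{j+1}}{\rho_j}. \tag{2.2}$$

The eigenvalues of $M^{-1}A$ are $\lambda_1\le\dots\le\lambda_n$, and $\hat\kappa\equiv\lambda_n/\lambda_1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_i(\cdot)$ for the ordered singular values, and $\|\cdot\|_*$ for their sum. Except in Section 5, $\mathcal O(\cdot)$ hides absolute constants only.

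A pair $[r,p]$ with $r\ne0$ is an *exact state* for $A,M$ if (2.1)–(2.2) give $r_\ell=r$ and $p_\ell=p$ for some $r_0$ and some $\ell\ge0$. Necessarily $\ell\le n-1$. The *backward error of the state* is

$$\beta(r,p)\equiv\inf\,\max\left\{\|A^{-1/2}(\tilde A-A)A^{-1/2}\|,\ \|M^{-1/2}(\tilde M-M)M^{-1/2}\|\right\}. \tag{2.3}$$

The infimum is over symmetric positive definite $\tilde A,\tilde M$ of order $n$ for which $[r,p]$ is an exact state.

To describe inexact computations, let $r_0,\dots,r_k$ and $p_0,\dots,p_k$ be *any* nonzero vectors. Let $\rho_j,\gamma_j,\delta_j$ be the exact values of (2.2) for these vectors, and define the local errors by

$$p_j=M^{-1}r_j+\delta_jp_{j-1}+z_j^p,\qquad r_{j+1}=r_j-\gamma_jAp_j+z_j^r, \tag{2.4}$$

with $\delta_0p_{-1}=0$. Errors in the computed coefficients are thus included in $z_j^p$ and $z_j^r$. We measure their total size by

$$\omega_k\equiv\lambda_n^{-1/2}\left(\sum_{j=0}^{k}\frac{\|z_j^p\|_A}{\rho_j^{1/2}}+\sum_{j=0}^{k-1}\frac{\|z_j^r\|_{M^{-1}}}{(\gamma_j\rho_j)^{1/2}}\right). \tag{2.5}$$

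Substitution in (2.1) shows that, for nonsingular $Z$ and $\mu>0$,

$$[r,p]\text{ exact for }A,M\quad\Longrightarrow\quad[Z^Tr,\ \mu^{-1}Z^{-1}p]\text{ exact for }Z^TAZ,\ \mu Z^TMZ. \tag{2.6}$$

Exactness is also preserved when $A$ is multiplied by a positive number, or all vectors by a common nonzero number. These two scalings, and (2.6) with $\mu=1$, leave $\beta$, $\omega_k$ and $\hat\kappa$ unchanged. When studying one state we may therefore assume

$$M=I,\qquad\lambda_1=1,\qquad\|r\|=1. \tag{2.7}$$

## 3 PCG invariants

### 3.1 The spectral defect

For nonzero $r,p$ put

$$\rho=(r,M^{-1}r),\qquad\chi=\frac{(r,p)}{\rho},\qquad R=I-\frac{2pr^T}{\rho},$$

so that $\det R=1-2\chi$. Let $\lambda_1'\le\dots\le\lambda_n'$ be the eigenvalues of $M^{-1}R^TAR$. The *spectral defect* of the state is

$$\mathcal D(r,p)\equiv\lambda_n^{-1/2}\sum_{i=1}^n\left|\sqrt{\lambda_i'}-\sqrt{\lambda_i}\right|. \tag{3.1}$$

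Neither $\chi$ nor $\mathcal D$ is affected by the normalization (2.7). We will prove that $[r,p]$ is exact if and only if $\chi>1/2$ and $\mathcal D(r,p)=0$.

An isospectral description is to be expected, because three-term recurrences with unit vectors are known integrable maps, the discrete Neumann systems [12, 16]. Exact states are also related to Powell's conditions for termination of conjugate gradients started with an arbitrary direction [15]. Our concern is the quantitative question of what a *small* defect implies.

Three functions of the $\lambda_i'$ have a familiar meaning.

- For $\chi>1/2$, equality of the products of the $\lambda_i'$ and of the $\lambda_i$ means $\chi=1$. In (2.1) this is the local orthogonality $(r_j,p_{j-1})=0$.
- Equality of the sums means $(Ap,\,p-M^{-1}r)=0$. This is the local conjugacy $(p_j,Ap_{j-1})=0$.
- The sums of the reciprocals involve the error $e=A^{-1}r$. With $t=1/(2\chi-1)$ we have $R^{-1}=I-2tpr^T/\rho$, and taking the trace of $R^{-1}A^{-1}R^{-T}M$ gives

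$$\sum_{i=1}^n\left(\frac1{\lambda_i'}-\frac1{\lambda_i}\right)=\frac{4t}{\rho}\left(t\,\frac{\|p\|_M^2\|e\|_A^2}{\rho}-(p,Me)\right). \tag{3.2}$$

The vanishing of (3.2) underlies the $M$-norm identity [18, (3.19)]. It is not a consequence of the first two relations for the same state. For example, $A=\operatorname{diag}(1,2,3)$, $M=I$, $r=(2,2,2)^T$ and $p=(3,2,1)^T$ satisfy both, while the last parenthesis in (3.2) equals $-1/9$.

### 3.2 Recognizing an exact state

We use the known relation between conjugate gradients and Golub–Kahan bidiagonalization; see [14]. The next lemma constructs a history for a state by running the process backwards.

LEMMA 3.1. *Let $B=C+auv^T$ be nonsingular, where $u,v$ are unit vectors, $a>0$ and $v^TB^{-1}u\ne0$. Suppose that orthogonal projectors $P_1,P_2$ satisfy*

$$CP_1=P_2C,\qquad P_1v=v,\qquad P_2u=0.$$

*Then $[v,\ aB^{-1}u]$ is an exact state for $B^TB,\ I$.*

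PROOF. Bidiagonalize $C$ starting from $v$, multiplying alternately by $C$ and $C^T$ until a coefficient vanishes. This gives orthonormal right vectors spanning a space $\mathcal V\subset\operatorname{range}P_1$ and orthonormal left vectors spanning $\mathcal U\subset\operatorname{range}P_2$. Since $\mathcal U\perp u$, the matrices $B^T$ and $C^T$ agree on $\mathcal U$. The matrices $B$ and $C$ agree on all right vectors except $v$, and $Bv=Cv+au$.

If the last vector generated were a left vector, then $\dim\mathcal U=\dim\mathcal V$ and $B^T\mathcal U=\mathcal V$. Hence $B^{-T}v\in\mathcal U$ would be orthogonal to $u$, contrary to assumption. The last vector is therefore a right vector.

Number the vectors backwards as $v_0,u_0,\dots,u_{\ell-1},v_\ell=v$, and set $u_\ell=u$, $a_\ell=a$, $a'_{-1}=0$. With positive coefficients $a_j,a_j'$ we have

$$Bv_j=a_ju_j+a'_{j-1}u_{j-1}\quad(j\le\ell),\qquad B^Tu_j=a_jv_j+a_j'v_{j+1}\quad(j<\ell).$$

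Define scalars by $c_\ell=1$ and $c_{j+1}=-c_ja_j'/a_j$, and put $r_j=c_jv_j$, $p_j=c_ja_jB^{-1}u_j$. Then (2.2) gives $\gamma_j=a_j^{-2}$ and $\delta_{j+1}=(a_j'/a_j)^2$. The two relations become $p_0=r_0$ and the recurrences (2.1) for $r_j$ and $p_j$. □

## 4 Numerical stability analysis

The analysis has three parts.

- The spectral defect is bounded by the sum of the local errors, with no amplification (Subsections 4.1 and 4.2).
- A small defect yields projectors that nearly satisfy the hypotheses of Lemma 3.1 (Subsection 4.3). This is the main step. The span of the earlier computed vectors cannot serve this purpose, since it may be all of $\mathbb R^n$.
- A change of variables close to the identity carries the resulting exact state onto the computed one (Subsection 4.4).

The results are collected in Subsection 4.5.

### 4.1 Finite precision analysis – conservation of the spectrum

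Let $B=A^{1/2}M^{-1/2}$, whose singular values are $\sqrt{\lambda_i}$. For the vectors in (2.4) define

$$v_j=(-1)^j\frac{M^{-1/2}r_j}{\rho_j^{1/2}},\quad u_j=(-1)^j\frac{A^{1/2}p_j}{\|p_j\|_A},\quad a_j=\gamma_j^{-1/2},\quad a_j'=\left(\frac{\delta_{j+1}}{\gamma_j}\right)^{1/2},$$

and $a'_{-1}=0$. The vectors $u_j,v_j$ have unit length, and (2.4) becomes

$$Bv_j=a_ju_j+a'_{j-1}u_{j-1}+f_j,\qquad B^Tu_j=a_jv_j+a_j'v_{j+1}+g_j. \tag{4.1}$$

Here $\|f_j\|$ and $\|g_j\|$ are the summands of the first and second sums in (2.5).

LEMMA 4.1. *The state $[r_k,p_k]$ satisfies*

$$\mathcal D(r_k,p_k)\le2\omega_k,\qquad|\chi-1|\le\tfrac12\left(\exp(2\hat\kappa^{1/2}\omega_k)-1\right).$$

PROOF. Put $B_j=B-2a_ju_jv_j^T$, $B_j'=B-2a_j'u_jv_{j+1}^T$ and $B'_{-1}=B$. By (4.1),

$$B'_{j-1}v_j=a_ju_j-a'_{j-1}u_{j-1}+f_j,\qquad B_j^Tu_j=-a_jv_j+a_j'v_{j+1}+g_j.$$

Consequently

$$B_j=B'_{j-1}(I-2v_jv_j^T)+2f_jv_j^T,\qquad B_j'=(I-2u_ju_j^T)B_j+2u_jg_j^T. \tag{4.2}$$

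Thus $B_k=Q'BQ+F$, where $Q$ and $Q'$ together contain $2k+1$ reflections and $\|F\|_*\le2\lambda_n^{1/2}\omega_k$.

On the other hand, $B_k=A^{1/2}RM^{-1/2}$, with $R$ formed from $[r_k,p_k]$. Its singular values are $\sqrt{\lambda_i'}$. The first bound follows from Mirsky's inequality $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*$ [11].

Taking determinants gives $2\chi-1=\det(I+B^{-1}Q'^TFQ^T)$. The second bound follows from $|\det(I+X)-1|\le\exp\|X\|_*-1$. □

Reflections built from computed vectors also appear in Paige's augmented model [13]. In (4.2) they act in the original space, and no orthogonality among the vectors is used.

### 4.2 Finite precision PCG computations

Consider the standard implementation [18, Algorithm 2], in which $s_j$ is obtained from $Ms_j=r_j$ and $\rho_j$ is evaluated as $(r_j,s_j)$. We use the standard floating point model without underflow or overflow, as in [18, (4.4)–(4.8)]. In particular,

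$$\|\mathrm{fl}[Ap]-Ap\|\le\varepsilon c\|A\|\|p\|,\qquad c=\mathcal O(n^{3/2}).$$

We assume that $(M+\Delta M_j)s_j=r_j$ with $\|\Delta M_j\|=\mathcal O(\varepsilon n^2)\|M\|$. This holds for triangular solves with $M=LL^T$ [18, Lemma 4.1]. Put

$$\eta\equiv\varepsilon\left((n+c)\,\kappa(A)+n^2\kappa(M)\right),$$

where $\kappa(\cdot)$ is the spectral condition number.

LEMMA 4.2. *If the computed $r_j,p_j$ are nonzero for $j\le k$, and $(k+1)\eta$ is below a sufficiently small absolute constant, then $\omega_k=\mathcal O((k+1)\eta)$.*

PROOF. We have $\|s_j-M^{-1}r_j\|_M=\|\Delta M_js_j\|_{M^{-1}}=\mathcal O(\eta)\|s_j\|_M$, which is therefore $\mathcal O(\eta)\rho_j^{1/2}$. Since $\|A\|\le\lambda_n\|M\|$,

$$\|\mathrm{fl}[Ap_j]-Ap_j\|_{M^{-1}}\le\varepsilon c\,(\kappa(A)\kappa(M)\lambda_n)^{1/2}\|p_j\|_A=\mathcal O(\eta)\lambda_n^{1/2}\|p_j\|_A.$$

Moreover, $\|r_j\|\|s_j\|\le\kappa(M)^{1/2}\rho_j^{1/2}\|s_j\|_M$ and $\|A\|\|p_j\|^2\le\kappa(A)\|p_j\|_A^2$. Both computed inner products, and hence both computed coefficients, thus have relative errors $\mathcal O(\eta)$.

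The rounding error of a vector update, relative to the sum of the norms of its two terms, is $\mathcal O(\varepsilon\kappa(A)^{1/2})$ in the $A$-norm and $\mathcal O(\varepsilon\kappa(M)^{1/2})$ in the $M^{-1}$-norm. Using $\|w\|_A\le\lambda_n^{1/2}\|w\|_M$ and $\|Aw\|_{M^{-1}}\le\lambda_n^{1/2}\|w\|_A$, we obtain

$$\|z_j^p\|_A=\mathcal O(\eta)\left(\lambda_n^{1/2}\rho_j^{1/2}+\delta_j\|p_{j-1}\|_A\right),\qquad\|z_j^r\|_{M^{-1}}=\mathcal O(\eta)\left(\rho_j^{1/2}+\gamma_j\lambda_n^{1/2}\|p_j\|_A\right).$$

Equivalently,

$$\|f_j\|=\mathcal O(\eta)(\lambda_n^{1/2}+a'_{j-1}),\qquad\|g_j\|=\mathcal O(\eta)(\lambda_n^{1/2}+a_j).$$

Order the errors as $f_0,g_0,f_1,\dots$. Since $2a'_{j-1}=\|B-B'_{j-1}\|$, (4.2) bounds $a'_{j-1}$ by $\lambda_n^{1/2}$ plus the sum of the norms of the errors preceding $f_j$. In the same way, $a_j$ is bounded by $\lambda_n^{1/2}$ plus the sum of those preceding $g_j$. Hence $1+\omega_k\le(1+\mathcal O(\eta))^{2k+1}$. □

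### 4.3 Separating the past from the future

In exact arithmetic, the term $a_ku_kv_k^T$ is the only link in $B$ between earlier and later vectors. Reversing its sign, which gives $B_k$, does not change the singular values. We need an approximate converse.

The idea comes from the theory of conductance, which compares the sensitivity of eigenvalues to such a sign change with the transmission through the rest of the system [5, 1]. We prove the inequality needed here directly.

LEMMA 4.3. *Let $S$ be real symmetric, let $y_1,y_2$ be real orthonormal vectors, and let $a>0$. Let $\nu_i^\pm$ be the ordered eigenvalues of $S_\pm=S\pm a(y_1y_2^T+y_2y_1^T)$, and put*

$$\Lambda=\sum_i|\nu_i^+-\nu_i^-|,\qquad\Pi=y_1y_1^T+y_2y_2^T,\qquad U(t)=\exp(-\mathrm itS-ta\Pi).$$

*Then $U(t)y_1$ and $U(t)y_2$ decay exponentially as $t\to\infty$, and*

$$\zeta^2\equiv2a\int_0^\infty|y_1^TU(t)y_2|^2\,dt\le0.276\,\frac{\Lambda}{a}.$$

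PROOF. Write $U(t)=e^{-\mathrm itK}$ with $K=S-\mathrm ia\Pi$. The smallest complex $S$-invariant subspace $\mathcal L$ containing $y_1,y_2$ is invariant under $K$. The eigenvalue belonging to a unit eigenvector $w\in\mathcal L$ of $K$ has imaginary part $-a\|\Pi w\|^2$. If this were zero, $w$ would be an eigenvector of $S$ orthogonal to $y_1,y_2$, and hence to $\mathcal L$. This is impossible, which proves the decay.

Let $\lambda$ be real and outside the spectra of $S$ and $S_\pm$. Let $Y$ have columns $y_1,y_2$, and set $G=aY^T(S-\lambda I)^{-1}Y$. The resolvent identity gives

$$aY^T(K-\lambda I)^{-1}Y=(I-\mathrm iG)^{-1}G,$$

whose off-diagonal entry is $G_{12}/\det(I-\mathrm iG)$. By Plancherel's theorem,

$$\zeta^2=\frac1{4\pi a}\int_{\mathbb R}T(\lambda)^2\,d\lambda,\qquad T\equiv\frac{2|G_{12}|}{|\det(I-\mathrm iG)|}. \tag{4.3}$$

Since $G$ is real symmetric,

$$|\det(I-\mathrm iG)|^2=(1-\det G)^2+(\operatorname{tr}G)^2=(1+\det G)^2+(G_{11}-G_{22})^2+4G_{12}^2. \tag{4.4}$$

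In particular, $T\le1$. The determinant formula for a rank-two update gives

$$\Delta(\lambda)\equiv\frac{\det(S_+-\lambda I)}{\det(S_--\lambda I)}=\frac{1+2G_{12}-\det G}{1-2G_{12}-\det G}.$$

Wherever $\Delta>0$, the first expression in (4.4) therefore yields

$$T\le\frac{2|G_{12}|}{|1-\det G|}=\frac{|\Delta-1|}{\Delta+1}\le\tfrac12|\log\Delta|. \tag{4.5}$$

Let $\xi(\lambda)=\#\{i:\nu_i^-\le\lambda\}-\#\{i:\nu_i^+\le\lambda\}$. The matrix $S_+-S_-$ has one positive and one negative eigenvalue, so interlacing gives $\xi\in\{-1,0,1\}$. Hence $\int\xi^2=\int|\xi|\le\Lambda$. Also, $\Delta>0$ wherever $\xi=0$, and

$$\log|\Delta(\lambda)|=\mathrm{p.v.}\!\int\frac{\xi(t)}{t-\lambda}\,dt.$$

The Hilbert transform is an isometry of $L^2(\mathbb R)$, so $\int\log^2|\Delta|\le\pi^2\Lambda$.

Use (4.5) where $\xi=0$, and $T\le1$ on the remaining set, whose measure is at most $\Lambda$. This gives $\int T^2\le(1+\pi^2/4)\Lambda$. The claim follows from (4.3) and $(1+\pi^2/4)/(4\pi)<0.276$. □

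The next lemma replaces an almost commuting matrix by a projector. Choosing a good spectral threshold is a familiar device for the Hilbert–Schmidt norm [4]. Here a maximal inequality gives a constant independent of the dimension.

LEMMA 4.4. *Let $S,X$ be real symmetric. For some $t\in[1/4,3/4]$, the spectral projector $P$ of $X$ for $(t,\infty)$ satisfies*

$$\|SP-PS\|\le4\pi\|SX-XS\|_*.$$

PROOF. Take $X=\operatorname{diag}(w_i)$ and put $F=XS-SX$. Let $m_i$ be the diagonal entries of $(F^TF)^{1/2}$, with sum $m=\|F\|_*$. The spectral decomposition of the Hermitian matrix $\mathrm iF$ and the Cauchy–Schwarz inequality give

$$|w_i-w_l|\,|S_{il}|=|F_{il}|\le(m_im_l)^{1/2}.$$

Place mass $m_i$ at $w_i$, and fix $L>4m$. The open intervals whose mass exceeds $L$ times their length have a union of measure at most $2m/L<1/2$. Indeed, each compact subset of the union has a finite cover by such intervals in which no point is covered more than twice.

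Choose $t\in[1/4,3/4]$ outside this union and different from all $w_i$, and put $d_i=|w_i-t|$. On either side of $t$, the mass within distance $h$ is at most $Lh$. Summing over one side, we therefore have $\sum m_i\phi(d_i)\le L\int_0^\infty\phi$ for every nonincreasing $\phi\ge0$.

Let $i$ range over $w_i>t$ and $l$ over $w_l<t$. For unit vectors $f,g$,

$$\Big|\sum_{i,l}f_iS_{il}g_l\Big|^2\le\left(\sum_{i,l}\frac{f_i^2\,m_l}{d_i+d_l}\sqrt{\frac{d_i}{d_l}}\right)\left(\sum_{i,l}\frac{g_l^2\,m_i}{d_i+d_l}\sqrt{\frac{d_l}{d_i}}\right)\le(\pi L)^2,$$

because $\int_0^\infty(d/h)^{1/2}(d+h)^{-1}dh=\pi$. Thus $\|SP-PS\|=\|PS(I-P)\|\le\pi L$. There are finitely many possible $P$, so we may let $L$ decrease to $4m$. □

LEMMA 4.5. *Let $C$ be a real square matrix, let $u,v$ be unit vectors, let $a>0$, and put*

$$D=\sum_i|\sigma_i(C+auv^T)-\sigma_i(C-auv^T)|.$$

*There are real orthogonal projectors $P_1,P_2$ and a real matrix $\tilde C$ such that $\tilde CP_1=P_2\tilde C$ and*

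$$a\|v-P_1v\|\le1.49\sqrt{aD},\qquad a\|P_2u\|\le1.49\sqrt{aD},\qquad\|C-\tilde C\|\le37.4\sqrt{aD}.$$

PROOF. Apply Lemma 4.3 with

$$S=\begin{pmatrix}0&C^T\\C&0\end{pmatrix},\qquad y_1=\begin{pmatrix}v\\0\end{pmatrix},\qquad y_2=\begin{pmatrix}0\\u\end{pmatrix}.$$

Then $\Lambda=2D$, so $a\zeta\le0.743\sqrt{aD}$. Define the positive semidefinite matrices

$$W_m=2a\int_0^\infty U(t)^*y_my_m^TU(t)\,dt,\qquad m=1,2.$$

From $\frac{d}{dt}\|Uw\|^2=-2a\|\Pi Uw\|^2$ we get $W_1+W_2\preceq I$ and $y_1^T(W_1+W_2)y_1=1$. Since $U^T=U$,

$$y_2^TW_1y_2=\zeta^2,\qquad y_1^T(I-W_1)y_1=y_1^TW_2y_1=\zeta^2. \tag{4.6}$$

As $0\preceq W_1\preceq I$, both $\|W_1y_2\|$ and $\|W_1y_1-y_1\|$ are at most $\zeta$. Integrating the derivative of $U^*y_1y_1^TU$ gives

$$\mathrm i(SW_1-W_1S)=a(N+N^*),\qquad N=(W_1y_1-y_1)y_1^T+W_1y_2y_2^T.$$

The real symmetric matrix $X=(W_1+\overline{W_1})/2$ therefore satisfies $0\preceq X\preceq I$ and $\|SX-XS\|_*\le4a\zeta$.

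Take $P$ and $t$ from Lemma 4.4. Then $\|SP-PS\|\le16\pi a\zeta$. Since $tP\preceq X$ and $(1-t)(I-P)\preceq I-X$, (4.6) gives

$$\|Py_2\|\le2\zeta,\qquad\|y_1-Py_1\|\le2\zeta.$$

For $J=\operatorname{diag}(I,-I)$ we have $JSJ=-S$ and $J\Pi J=\Pi$. Hence $JUJ=\overline U$ and $JW_1J=\overline{W_1}$. Thus $X$ and $P$ commute with $J$, so $P=\operatorname{diag}(P_1,P_2)$. Finally, put

$$\tilde C=P_2CP_1+(I-P_2)C(I-P_1).$$

Then $\tilde CP_1=P_2\tilde C$, and $C-\tilde C=(I-2P_2)(CP_1-P_2C)$ has norm at most $\|SP-PS\|$. □

### 4.4 Construction of the nearby problem

Let $r,p$ be nonzero vectors with $\chi>1/2$ and

$$\theta\equiv(\hat\kappa\,\mathcal D(r,p))^{1/2}\le10^{-3}.$$

Assume (2.7), and put

$$B=A^{1/2},\qquad v=r,\qquad a=\|Bp\|,\qquad u=Bp/a,\qquad C=B-auv^T.$$

Then $C-auv^T=BR$, and the number $D$ of Lemma 4.5 equals $\theta^2/\hat\kappa^{1/2}$.

From $2a=\|B-BR\|\le2\hat\kappa^{1/2}+D$ we get $\sqrt{aD}\le1.001\,\theta$. Since $2\chi-1=\prod_i\sigma_i(BR)/\sigma_i(B)$ and $\sigma_i(B)\ge1$,

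$$|\chi-1|\le\tfrac12(e^D-1)\le D,\qquad a\ge\|p\|\ge\chi\ge1-10^{-6}. \tag{4.7}$$

Take $P_1,P_2,\tilde C$ from Lemma 4.5, and set $\tilde v=P_1v$, $\tilde u=u-P_2u$ and $\tilde B=\tilde C+a\tilde u\tilde v^T$. Then

$$a\|v-\tilde v\|\le1.5\,\theta,\qquad a\|u-\tilde u\|\le1.5\,\theta,\qquad\|(\tilde C\pm a\tilde u\tilde v^T)-(C\pm auv^T)\|\le41\,\theta. \tag{4.8}$$

The singular values of $C\pm auv^T$ are at least $1-D>41\theta$. The perturbations in (4.8) therefore preserve nonsingularity and the signs of the determinants. With $q=a\tilde B^{-1}\tilde u$, the number

$$1-2\tilde v^Tq=\det(\tilde C-a\tilde u\tilde v^T)/\det\tilde B$$

has the sign of $1-2\chi$, which is negative. In particular, $\tilde v^Tq\ne0$.

Apply Lemma 3.1 to $\tilde C$, the normalized vectors $\tilde u,\tilde v$, and the coefficient $a\|\tilde u\|\|\tilde v\|$. After a common scaling of the two vectors, it shows that

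$$[\tilde v,\ \|\tilde v\|^2q]\quad\text{is an exact state for}\quad\tilde B^T\tilde B,\ I. \tag{4.9}$$

Local orthogonality of this exact state gives $\tilde v^Tq=1$.

It remains to move (4.9) onto $[r,p]$. Define

$$Z=I+\frac{(\chi q-p)p^T}{\|p\|^2}+q(v-\tilde v)^T\left(I-\frac{pp^T}{\|p\|^2}\right).$$

Using $\tilde v^Tq=1$ and $v^Tp=\chi$, we find

$$Zp=\chi q,\qquad Z^T\tilde v=v. \tag{4.10}$$

Moreover, $\tilde Bq=a\tilde u$ and

$$\tilde B(\chi q-p)=(\chi-1)a\tilde u+a(\tilde u-u)-(\tilde B-B)p.$$

Hence (4.7) and (4.8) give

$$\|\tilde B(Z-I)\|\le\frac{aD+1.5\,\theta}{\|p\|}+41\,\theta+1.5\,\theta\le45\,\theta.$$

Since $\|\tilde B^{-1}\|\le1/(1-41\theta)$, it follows that $\|Z-I\|\le47\theta$. Also $\|\tilde BZ-B\|\le86\theta$.

Put $\mu=\|\tilde v\|^2/\chi$. From $\|\tilde v\|^2=1-\|v-\tilde v\|^2$ we get $|\mu-1|\le4\theta^2$. By (2.6), (4.9) and (4.10), $[r,p]$ is an exact state for

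$$\tilde A=(\tilde BZ)^T(\tilde BZ),\qquad\tilde M=\mu Z^TZ.$$

As $\|B^{-1}\|=1$, the first norm in (2.3) is at most $172\theta+(86\theta)^2\le180\theta$. The second is at most $100\theta$. We have proved the following theorem.

THEOREM 4.6. *Let $r,p$ be nonzero vectors with $\chi>1/2$ and $\hat\kappa\,\mathcal D(r,p)\le10^{-6}$. Then $[r,p]$ is an exact state for symmetric positive definite matrices $\tilde A,\tilde M$ of order $n$ for which both norms in (2.3) are at most*

$$180\,(\hat\kappa\,\mathcal D(r,p))^{1/2}.$$

The case $\mathcal D=0$, together with Lemma 4.1 for $\omega_k=0$, proves the characterization of exact states announced in Subsection 3.1.

### 4.5 Finite precision analysis – conclusions

If $\hat\kappa\omega_k\le5\cdot10^{-7}$, Lemma 4.1 shows that $[r_k,p_k]$ satisfies the hypotheses of Theorem 4.6. Let $\tilde r_0$ be the initial residual of the resulting exact run. Given $x_k$, put

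$$\tilde x=x_k+\tilde A^{-1}r_k,\qquad\tilde b=\tilde A\tilde x,\qquad\tilde x_0=\tilde x-\tilde A^{-1}\tilde r_0.$$

The exact iterate with residual $r_k$ is then $x_k$, and

$$\tilde x-x=(\tilde A^{-1}-A^{-1})r_k-A^{-1}(b-Ax_k-r_k).$$

Together with Lemma 4.2, this gives the main result.

THEOREM 4.7. *Let nonzero vectors $r_j,p_j$, $j\le k$, satisfy (2.4) with $\hat\kappa\omega_k\le5\cdot10^{-7}$. Let $x_k$ be the current iterate, and put*

$$\beta_k=255\,(\hat\kappa\,\omega_k)^{1/2}.$$

*There are symmetric positive definite matrices of order $n$ with*

$$(1-\beta_k)A\preceq\tilde A\preceq(1+\beta_k)A,\qquad(1-\beta_k)M\preceq\tilde M\preceq(1+\beta_k)M,$$

*vectors $\tilde b,\tilde x_0$ and an index $\ell\le n-1$ with the following property. Exact PCG for $\tilde A\tilde x=\tilde b$, preconditioned by $\tilde M$ and started from $\tilde x_0$, produces $x_k,r_k,p_k$ at step $\ell$. Moreover,*

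$$\|\tilde x-x\|_A\le\frac{\beta_k}{1-\beta_k}\,\|r_k\|_{A^{-1}}+\|b-Ax_k-r_k\|_{A^{-1}}. \tag{4.11}$$

*For the floating point computation of Subsection 4.2, the hypothesis on $\omega_k$ holds when $(k+1)\hat\kappa\eta$ is below a sufficiently small absolute constant, and then $\beta_k=\mathcal O\big(((k+1)\hat\kappa\eta)^{1/2}\big)$.*

The last term of (4.11) is the residual gap that limits the attainable accuracy [7]. Until that level is approached, the solution moves by only a small fraction of the *current* error. The theorem thus remains informative when the relative error is far below $\beta_k$.

Any relation among $A,M,r,p$ that holds for all exact states now holds for the computed vectors with $\tilde A,\tilde M$. Its proof may use global orthogonality and finite termination freely. For instance, the exact arithmetic bound $\|r\|_{A^{-1}}^2\le\rho^2/(\lambda_1\|p\|_M^2)$ of Meurant and Tichý [10] gives at once

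$$\|r_k\|_{A^{-1}}^2\le\frac{(1+\beta_k)^2}{(1-\beta_k)^4}\,\frac{\rho_k^2}{\lambda_1\|p_k\|_M^2}.$$

For relations expressed through the $\lambda_i'$, Lemma 4.1 avoids the square root. As a by-product, this covers the $M$-norm identity [18, (3.19)]. We state the result for $e_j\equiv A^{-1}r_j$, which differs from $x-x_j$ by $A^{-1}$ times the residual gap.

COROLLARY 4.8. *Let nonzero vectors satisfy (2.4) up to step $j+1$. If $\hat\kappa^{3/2}\omega_{j+1}$ is below a sufficiently small absolute constant, then*

$$\|e_j\|_M^2-\|e_{j+1}\|_M^2=\left(1+\mathcal O(\hat\kappa^{3/2}\omega_{j+1})\right)\frac{\|p_j\|_M^2}{(p_j,Ap_j)}\left(\|e_j\|_A^2+\|e_{j+1}\|_A^2\right).$$

PROOF. Assume (2.7) for $[r_j,p_j]$. Put $\psi=\hat\kappa^{1/2}\omega_{j+1}$, $E_j=\|e_j\|_A^2$ and $m=\gamma_j\|p_j\|^2\in[1/\hat\kappa,1]$. By Lemma 4.1, $\chi=1+\mathcal O(\psi)$ and the left side of (3.2) is $\mathcal O(\psi)$. Hence

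$$(p_j,e_j)=(1+\mathcal O(\psi))\|p_j\|^2E_j+\mathcal O(\psi).$$

The inequality $\chi\le\|e_j\|_A\|p_j\|_A$ gives $\gamma_j\le E_j/\chi^2$. By (2.4), $e_{j+1}=e_j-\gamma_jp_j+w$ with $\|w\|\le\|w\|_A\le\psi\gamma_j^{1/2}$. Expanding the two squared norms,

$$E_j-E_{j+1}=\gamma_j+\mathcal O(\psi)E_j,$$

$$\|e_j\|^2-\|e_{j+1}\|^2=m(2E_j-\gamma_j)+\mathcal O(\psi)E_j=m(E_j+E_{j+1})+\mathcal O(\psi)E_j.$$

The claim follows from $m\ge1/\hat\kappa$. □

## 5 Examples

Both examples have $n=2$ and $M=I$, and can be checked by hand. An exact state of order two has either $\ell=0$, so that $\tilde Mp=r$, or $\ell=1$, so that $\tilde Ap$ is parallel to $r$. Since $\sin\angle(w,(I+E)w)\le\|E\|$,

$$\beta(r,p)\ge\min\left\{\sin\angle(p,r),\ \sin\angle(A^{1/2}p,A^{-1/2}r)\right\}. \tag{5.1}$$

### 5.1 The square root in floating point arithmetic

Use binary arithmetic with rounding to nearest and unit roundoff $\varepsilon$. Let $s$ be the power of two with $\varepsilon/16<s^2\le\varepsilon/4$, and take

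$$A=\operatorname{diag}(1,2),\qquad b=(1,s)^T,\qquad x_0=0.$$

The numbers $1+s^2$, $1+2s^2$ and $1-s^2$ all round to $1$. The computed step length is therefore $1$, and the computed vectors are

$$r_1=(0,-s)^T,\qquad p_1=(s^2,-s)^T.$$

By (5.1),

$$\beta(r_1,p_1)\ge\frac{s}{\sqrt{2+s^2}}>\frac{\sqrt\varepsilon}{6}.$$

The exponent $1/2$ thus appears after one step on a matrix with condition number two.

### 5.2 Dependence on the number of steps and the condition number

Fix $k\ge1$ and $\hat\kappa\ge2$, and let $A=\operatorname{diag}(1,\hat\kappa)$. We let $s\to0^+$, with implied constants depending on $k$ and $\hat\kappa$. Define $h$ by

$$kh=\hat\kappa^{1/2}(\hat\kappa-1)s^2,$$

and put $t_j=(j+1)h$, $c_0=1$, $c_{j+1}=c_jt_j/(1+t_j)$. Take

$$r_j=c_j(1,0)^T,\qquad p_j=c_j(1+t_j,0)^T\qquad(j\le k-2),$$

$$r_{k-1}=c_{k-1}(1,s)^T,\qquad p_{k-1}=c_{k-1}(1+kh,s)^T,$$

and obtain $r_k,p_k$ by one step without errors.

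Substitution in (2.4) gives $\|f_j\|=h$ for $j\le k-2$ and $\|f_{k-1}\|=h+\mathcal O(s^4)$. The only other nonzero error, present when $k\ge2$, has $\|g_{k-2}\|=st_{k-2}=\mathcal O(s^3)$. The errors are thus spread evenly over $k$ steps, and

$$\hat\kappa\,\omega_k=\hat\kappa(\hat\kappa-1)s^2\,(1+\mathcal O(s)).$$

In the last step,

$$\gamma_{k-1}=1-2kh-(\hat\kappa-1)s^2+\mathcal O(s^4),\qquad\delta_k=(\hat\kappa-1)^2s^2+\mathcal O(s^4).$$

After division by $c_{k-1}(\hat\kappa-1)s$, the vectors $r_k$ and $p_k$ are, respectively,

$$\begin{pmatrix}(\hat\kappa^{1/2}+1)s\\-1\end{pmatrix}+\mathcal O(s^2),\qquad\begin{pmatrix}(\hat\kappa^{1/2}+\hat\kappa)s\\-1\end{pmatrix}+\mathcal O(s^2).$$

Both sines in (5.1) equal $(\hat\kappa-1)s+\mathcal O(s^2)$. Consequently,

$$\beta(r_k,p_k)\ge(1-\mathcal O(s))\left(1-\frac1{\hat\kappa}\right)^{1/2}(\hat\kappa\,\omega_k)^{1/2}.$$

For perturbed recurrences (2.4), Theorem 4.7 is therefore sharp up to an absolute factor, simultaneously in $k$, in $\hat\kappa$ and in the size of the local errors. We do not claim that floating point errors attain the bound of Lemma 4.2.

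## 6 Conclusions

As long as $\hat\kappa\omega_k$ is small, the state of finite precision PCG is a state of exact PCG for a nearby problem of the original order. The worst-case backward error has order $(\hat\kappa\omega_k)^{1/2}$. The reason is that the whole spectrum of $M^{-1}R^TAR$ is almost conserved, and this spectrum controls the distance from the exact states. Local orthogonality corresponds to its product, and the $M$-norm identity to the sum of its reciprocals.

The nearby problem and its initial guess change with $k$, and no relation between $\ell$ and $k$ is asserted. The result therefore transfers statements about the current state, but not formulas linking that state to the actual $x_0$ or $r_0$. This agrees with the failure of the identity [18, (3.9)], which involves $r_0^Tx_j$. The numerical constants have not been optimized and are too large for use in a stopping criterion.

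## REFERENCES

1. L. Bruneau, V. Jakšić, Y. Last, and C.-A. Pillet, *Landauer-Büttiker and Thouless conductance*, Comm. Math. Phys., 338 (2015), pp. 347–366.
2. T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268.
3. T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, Linear Algebra Appl., 682 (2024), pp. 191–237.
4. A. Connes, *Classification of injective factors*, Ann. of Math., 104 (1976), pp. 73–115.
5. J. T. Edwards and D. J. Thouless, *Numerical studies of localization in disordered systems*, J. Phys. C, 5 (1972), pp. 807–820.
6. A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.
7. A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.
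8. M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.
9. A. V. Knyazev, *Two-sided bounds on minimal lifted backward errors and bright-dark geometry of Lanczos ghost clusters*, arXiv:2612.49607.
10. G. Meurant and P. Tichý, *Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG*, Numer. Algorithms, 82 (2019), pp. 937–968.
11. L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quart. J. Math., 11 (1960), pp. 50–59.
12. J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991), pp. 217–243.
13. C. C. Paige, *An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2347–2359.
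14. C. C. Paige and M. A. Saunders, *LSQR: an algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.
15. M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Programming, 11 (1976), pp. 42–49.
16. O. Ragnisco, *A discrete Neumann system*, Phys. Lett. A, 167 (1992), pp. 165–171.
17. Z. Strakoš and P. Tichý, *On error estimation in the conjugate gradient method and why it works in finite precision computations*, Electron. Trans. Numer. Anal., 13 (2002), pp. 56–80.
18. Z. Strakoš and P. Tichý, *Error estimation in preconditioned conjugate gradients*, BIT, 45 (2005), pp. 789–817.
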